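\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Var}{Var}

\title{Node-wise regularization reaches the Kesten--Stigum threshold in the presence of arbitrary weak clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joseph and Yu showed that regularization protects spectral clustering from nodes that belong to no well-defined cluster. Their theorem allows a bounded number of such weak nodes. We allow any fixed fraction, for instance $99\%$ of the $n$ nodes, joined to one another by an arbitrary fixed graph. Let $\gamma$ be the signal strength of the strong clusters, and let $d$ bound the expected degree of a strong node. We give a polynomial-time algorithm that separates the strong clusters better than chance whenever $\gamma^2\ge(1+\eps)d$, provided $d$ and $n/d$ exceed a constant. This is the Kesten--Stigum threshold, and no algorithm can lower it in this model. Earlier algorithms either tolerate only a small fraction of outlying nodes or need a signal well above the threshold. Ours chooses one regularization parameter per node by maximizing a concave function. A leave-one-out argument shows that this choice tunes the strong nodes correctly, whatever the weak nodes do.
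\end{abstract}

\section{Introduction}

A network with a few clear communities usually contains much else: cliques, hubs, and groups too diffuse to be estimated. These can take over the leading eigenvectors and defeat spectral clustering. Joseph and Yu \cite{JY} proposed this as one explanation for the success of the regularization of Amini et al.\ \cite{ACBL}. They introduced a stochastic block model (SBM) with a few \emph{strong} clusters, which are to be recovered, and \emph{weak} nodes, each of which may have its own connection probabilities. They proved consistency when there are $O(1)$ weak nodes, these are sparsely linked to the strong ones, and the signal-to-noise ratio grows faster than $\log n$. In their simulation, by contrast, one node in five is weak.

When all nodes are strong, much more is now known. Suitable regularization removes the logarithm \cite{LLV}. Efficient algorithms do better than chance above the Kesten--Stigum threshold $\gamma^2=d$ \cite{DKMZ,Mas,MNS2,BLM,AS,DM}, where $\gamma$ is the modulus of the second eigenvalue of the mean adjacency matrix and $d$ is the expected degree. For two symmetric clusters nothing succeeds below it \cite{MNS1}. We ask what becomes of this threshold when most of the nodes are weak. The paper has three contributions.

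\begin{enumerate}[(a)]
\item The threshold survives. If the strong clusters have linear size and $\gamma^2\ge(1+\eps)d$, a polynomial-time algorithm separates them better than chance (Theorem \ref{thm:main}). No assumption is made on the graph among the weak nodes, and the algorithm is not told which nodes are strong. The degree $d$ may range from a large constant to a small multiple of $n$.
\item The threshold is sharp, and $d$ has to count the edges from strong nodes to weak nodes. Below it, recovery can be impossible even though the subgraph of strong nodes is almost a factor of three above its own threshold (Theorem \ref{thm:lower}).
\item We give a data-driven choice of one regularization parameter per node, and prove that it tunes a random row correctly inside an otherwise arbitrary matrix of bounded norm (Theorem \ref{thm:cavity}). This is the main new tool.
\end{enumerate}

The closest earlier results concern adversarial outliers. Cai and Li \cite{CL} and Liu and Moitra \cite{LM} treat a small proportion of outliers at large signal. Montanari and Sen \cite{MS} showed that a semidefinite program approaches the threshold at large degree. Building on this, Ding, d'Orsi, Hua and Steurer \cite{DDHS} reach the threshold with a small fraction of corrupted nodes. That fraction vanishes as the threshold is approached, which is unavoidable for their adversary. The results of \cite{MRW,HHMRS} also concern small fractions of corruption. Charikar, Steinhardt and Valiant \cite{CSV} allow a majority of outliers, but need a signal above the threshold by a factor that grows as the clusters shrink. The adversaries in these papers may inspect the random edges, which the weak nodes of \cite{JY} cannot do. For the model of \cite{JY} we obtain both an arbitrary fraction and the exact constant.

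The difficulty is that the noise level is no longer known. Existing proofs at the threshold compare the signal with an explicit spectral edge or an explicit optimal value. An arbitrary weak graph changes both, and it can put an unbounded number of eigenvalues next to the informative one. We never compute the edge. We instead bound from below the diagonal entries of a regularized resolvent at the strong nodes. These entries control whether the signal moves the optimum, and our bound on them involves only $d$.

The next subsection reviews regularized spectral clustering. Section \ref{sec:model} defines the model, Section \ref{sec:reg} treats (c), and Section \ref{sec:main} gives the algorithm and the results (a) and (b). Proofs are in the appendices.

\subsection{Regularized spectral clustering}

Let $A$ be the adjacency matrix, and let $D_\tau$ be the diagonal matrix of degrees, each increased by $\tau>0$. The method of \cite{ACBL} clusters the rows of the $K$ leading eigenvectors of
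\[
L_\tau=D_\tau^{-1/2}\bigl(A+(\tau/n)\one\one\T\bigr)D_\tau^{-1/2}.
\]
The \emph{DKest} procedure of \cite{JY} chooses $\tau$ by making the distance from $L_\tau$ to a low-rank fit small relative to the eigengap.

A single parameter cannot handle general weak nodes. Suppose $r\ge K$ components of the graph are cliques on $m$ nodes, and all other degrees are below $m-1$. The top eigenspace of $D_\tau^{-1/2}AD_\tau^{-1/2}$ is then spanned by the indicators of the cliques. After the rank-one term is added, the first eigenvector is $D_\tau^{1/2}\one$ and the next $r-1$ are contrasts between the cliques. So, for every $\tau$, the embedding of any other node depends on its degree alone.

We therefore give each node its own parameter $\tau_i$. Optimizing a diagonal perturbation goes back to Boppana \cite{Bop}, and Zhang \cite{Zha} found empirically that a learned diagonal copes with structured noise. As in DKest, our parameters are chosen to make the spectrum of a residual small.

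\section{The SBM with strong and weak clusters}\label{sec:model}

Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. The matrix $A$ is symmetric with zero diagonal, and the $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. Put $d_i=\sum_jP_{ij}$.

Disjoint sets $C_1,\dots,C_K$, with $K\ge2$, are \emph{strong clusters} if nodes in the same $C_a$ have identical rows in $P$. Write $n_a=|C_a|$ and $S=\bigcup_aC_a$, and let $B_s$ be the $K\times K$ matrix of edge probabilities between these clusters. Nodes outside $S$ are \emph{weak}. Each weak node may connect to each strong cluster with its own probability. The entries of $P$ between weak nodes are unrestricted. Taking them in $\{0,1\}$ gives any prescribed graph.

The signal strength is
\begin{equation}\label{eq:gamma}
\gamma=\max\Bigl\{\frac{|u\T B_su|}{\sum_au_a^2/n_a}\ :\ u\ne0,\ \sum_au_a=0\Bigr\}.
\end{equation}
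Equivalently, $\gamma$ is the maximum of $|x\T Px|$ over unit \emph{contrasts} $x$. A contrast is a vector supported on $S$, constant on each cluster, with sum zero. If all nodes are strong and have the same expected degree, $\gamma$ is the second largest modulus of an eigenvalue of $P$.

Near the threshold the goal is to beat chance. Following \cite{AS}, we measure a set $T$ of nodes by
\[
\sep(T)=\max_{a,b}\Bigl(\frac{|T\cap C_a|}{n_a}-\frac{|T\cap C_b|}{n_b}\Bigr).
\]

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a matrix $E$, $E_i$ is its $i$-th row, $E_U$ is its principal submatrix on a set $U$, and $\|E\|_{p\to q}$ is its norm from $\ell_p$ to $\ell_q$. For matrices of order at most $n$, put
\[
\|E\|_*=n^{-1/2}\max\{u\T Ev:\ \|u\|_4\le1,\ \|v\|_4\le1\}.
\]
This norm is at most $\|E\|$ and does not increase on passing to a submatrix. Grothendieck's inequality, whose constant is less than $2$, gives for $X\succeq0$
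\begin{equation}\label{eq:groth}
|\langle E,X\rangle|\le2\max_{s,t\in\{\pm1\}^n}\sum_{i,j}E_{ij}s_it_j\sqrt{X_{ii}X_{jj}}
\le2\sqrt n\,\|E\|_*\Bigl(\sum_jX_{jj}^2\Bigr)^{1/2}.
\end{equation}
Gu\'edon and Vershynin \cite{GV} introduced this inequality to sparse community detection.

\section{Improvements through node-wise regularization}\label{sec:reg}

Let $H$ be symmetric of order at most $n$. It will be a residual matrix, scaled so that a strong row has total variance at most one. For $\theta,\eta,\kappa>0$ and $X\succeq0$, define
\begin{equation}\label{eq:F}
F_H(X)=\langle H,X\rangle+2\theta\tr X^{1/2}-\frac1{2\eta}\sum_j(X_{jj}-1)^2-\frac{\kappa}{2n}\|X\|_F^2,
\end{equation}
and let $\Phi(H)=\max_{X\succeq0}F_H(X)$. The first and third terms are a soft form of the program in \cite{MS}. The second is the regularizer behind the barrier method \cite{BSS,ALO}. The last prevents a few directions from absorbing the trace of $X$.

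The function $F_H$ is strictly concave and has a unique maximizer $X$. It is positive definite, because at a singular matrix $\tr X^{1/2}$ has infinite derivative in the direction $I$. Put $G=X^{1/2}/\theta$ and $\tau_j=(X_{jj}-1)/\eta$. Setting the gradient to zero gives
\begin{equation}\label{eq:stat}
X=\theta^2G^2,\qquad G^{-1}=\diag(\tau)+\frac\kappa nX-H .
\end{equation}
In particular $H-\diag(\tau)=\kappa X/n-\theta X^{-1/2}$. Thus $X$ is a spectral embedding of the regularized matrix $H-\diag(\tau)$, with weights that increase with the eigenvalue.

\begin{lem}\label{lem:apriori}
Let $\Lambda\ge1$, $\theta\le1$, $\eta\le1/(36\Lambda)$, $1\le\kappa\le n$ and $\|H\|_*\le\Lambda$.
\begin{enumerate}[(i)]
\item If $F_H(X)\ge\Phi(H)-1$, then $\sum_j(X_{jj}-1)^2\le36\Lambda\eta n$. Hence $\sum_jX_{jj}^2\le4n$, $\tr X\le2n$, and $|\langle E,X\rangle|\le4n\|E\|_*$ for every $E$.
\item If also $\|H'\|_*\le\Lambda$, then $|\Phi(H)-\Phi(H')|\le4n\|H-H'\|_*$.
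\item Let $\kappa$ be uniform on $\{2,4,\dots,2^N\}$, where $2^N\le n$. With probability at least $1-32\Lambda N^{-1/2}$, the maximizer satisfies
\begin{equation}\label{eq:flat}
\kappa\|X\|_F^2\le N^{-1/2}n^2,\qquad\text{and so}\qquad\|X\|\le N^{-1/4}n .
\end{equation}
\end{enumerate}
\end{lem}

The next theorem assumes randomness of only one row of $H$.

\begin{theorem}\label{thm:cavity}
Fix $\Lambda\ge1$ and $\beta\in(0,1)$. There are $\theta\le1$, $\eta\le1/(36\Lambda)$ and $N_0$ such that the following holds for each $N\ge N_0$, once $d$ and $n$ are large enough. Let $H$ be a random symmetric matrix of order at most $n$, and let $\kappa$ be an independent uniform element of $\{2,4,\dots,2^N\}$. Let $i$ be an index with $|H_{ii}|\le1$. Suppose the entries $y_j=H_{ij}$, $j\ne i$, are independent, the vector $y$ is independent of the submatrix obtained by deleting $i$, and
\[
\|\E y\|^2\le\frac\Lambda n,\qquad|y_j-\E y_j|\le\frac1{\sqrt d},\qquad\Var y_j\le\frac\Lambda n,\qquad\sum_j\Var y_j\le1 .
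\]
Then the matrix $G$ in \eqref{eq:stat} satisfies
\[
\PP\bigl(\|H\|_*\le\Lambda\ \text{ and }\ G_{ii}<1-\beta\bigr)\le\beta .
\]
\end{theorem}

Both results are proved in Appendix \ref{app:cavity}.

\medskip
\noindent\textbf{Remark.} Here is the idea. Let $X^{(i)}$ be the maximizer without node $i$. If inserting $i$ left the other parameters unchanged, block inversion would give
\[
X_{ii}=G_{ii}^2\bigl(\theta^2+y\T X^{(i)}y\bigr).
\]
The quadratic form sees essentially only the diagonal of $X^{(i)}$. The program keeps that diagonal near one, at weak nodes as well as strong ones. So $G_{ii}$ is at least about one. Adding a signal $\lambda xx\T$ to $H$ then changes the optimum as soon as $\lambda x\T Gx>1$, which for a random unit contrast holds when $\lambda>1$. Related cavity computations for homogeneous models appear, non-rigorously, in \cite{JMR}.

\section{Recovery of the strong clusters}\label{sec:main}

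Theorem \ref{thm:cavity} needs $\|H\|_*$ to be bounded, though by a constant of any size. Algorithm \ref{alg} arranges this by a crude screening on a small sample of the edges. The screening is a filter of the kind used in list-decodable estimation \cite{DKKLT}.

\begin{algorithm}[ht]
\caption{Spectral clustering with node-wise regularization}\label{alg}
\textbf{Input:} $A$, $d$, and tuning constants $\rho,k,\theta,\eta,N,\zeta,R$.

\smallskip
\textbf{Step 1.} Assign each edge independently to $A_1$ with probability $\rho$, and to $A_2$ otherwise. Put $M=A_1/(\rho\sqrt d)$.

\smallskip
\textbf{Step 2.} Let $U$ be the set of nodes of degree at most $2\rho d$ in $A_1$. While $M_U$ has at least $k$ eigenvalues of modulus greater than $k$, collect $k$ corresponding orthonormal eigenvectors in a matrix $V$ and delete one node from $U$, choosing $i$ with probability $\|V_i\|^2/k$. At the end, let $\hat M$ be the part of the spectral decomposition of $M_U$ with eigenvalues of modulus greater than $k$.

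\smallskip
\textbf{Step 3.} Put $H=(A_2)_U/\sqrt d-(1-\rho)\hat M$. Draw $\kappa$ uniformly from $\{2,4,\dots,2^N\}$. Find $X_+$ and $X_-$ maximizing $F_H$ and $F_{-H}$ to within $1$, and pad them with zeros outside $U$.

\smallskip
\textbf{Step 4.} Divide the row space of $\hat M$ into a grid of cubes of diameter $\zeta$. Group the nodes of $U$ into \emph{cells} according to the cube containing $\sqrt n\hat M_i$. The nodes outside $U$ form one more cell. Let $X_{\rm cell}$ have entry $1$ for nodes in the same cell, and $0$ otherwise.

\smallskip
\textbf{Step 5.} Draw a centered Gaussian vector $h$ with covariance $X_++X_-+X_{\rm cell}$, and independent $t_i$ uniform on $[-R,R]$. Output $\hat T=\{i:h_i>t_i\}$.
\end{algorithm}

Step 2 has at most $n$ rounds, and Step 3 is a convex program that need only be solved approximately. So the running time is polynomial.

\begin{theorem}\label{thm:main}
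For every $\eps\in(0,1/2)$ there are $c>0$, $d_0$ and tuning constants, all depending only on $\eps$, with the following property. Suppose $d_0\le d\le n/d_0$ and
\[
\min_an_a\ge\eps n,\qquad\max_{i\in S}d_i\le d,\qquad\gamma^2\ge(1+\eps)\,d .
\]
Then the output of Algorithm \ref{alg} satisfies $\sep(\hat T)\ge c$ with probability at least $1-\eps$.
\end{theorem}

The proof is in Appendices \ref{app:screen} and \ref{app:main}. The algorithm does not use $K$, and any strong cluster may be regarded as weak. Applying the theorem to two clusters gives the following.

\begin{cor}\label{cor:pair}
Let $d_0\le d\le n/d_0$. Suppose a graph with independent edges contains two strong clusters of sizes $n_1,n_2\ge\eps n$, whose nodes have $d_i\le d$. Let the edge probabilities be $p_1,p_2$ within them and $q$ between them. If
\[
\Bigl(\frac{n_1n_2}{n_1+n_2}\,(p_1+p_2-2q)\Bigr)^2\ge(1+\eps)\,d,
\]
then, with probability at least $1-\eps$, the fractions of the two clusters that lie in $\hat T$ differ by at least $c$.
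\end{cor}

In \cite[Section 4]{JY} the strong clusters have a common size $n^s$, with probabilities $p$ within and $q$ between clusters. There the corollary applies to every pair once $(n^s(p-q))^2\ge(1+\eps)d$.

The next result shows that the factor $1+\eps$ cannot be replaced by a constant below one.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in[1/3,1]$ and $\eps\in(0,1)$. Let $x_1,\dots,x_n$ be independent, equal to $1,-1,0$ with probabilities $\alpha/2,\alpha/2,1-\alpha$, and put
\[
P_{ij}=\frac1n\Bigl(d+\frac\mu\alpha\,x_ix_j\Bigr).
\]
Take $\{i:x_i=1\}$ and $\{i:x_i=-1\}$ as the strong clusters. If $\min(d,n/d)\to\infty$ and $\mu^2\le(1-\eps)d$, then $\sep(\hat T)\to0$ in probability for every estimator $\hat T$, efficient or not.
\end{theorem}

\noindent\textbf{Remark.} In this model $\gamma=(1+o_P(1))|\mu|$ and $d_i=(1+o(1))d$. The subgraph of strong nodes has the same signal and degree $\alpha d$. For $\alpha=1/3$ its signal-to-noise ratio can therefore be close to $3$. The proof, in Appendix \ref{app:lower}, is the conditional second moment method used for sparse spiked matrices in \cite{BMVVX,PWBM}.

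\section{Discussion}

At large degree, the threshold that can be guaranteed depends on the weak nodes only through their contribution to the degree of a strong node. Cliques, geometry, or an unbounded number of competing communities among them do not raise it further.

Several questions remain open. The constant $c$ given by the proof is very small, and we have not determined the best accuracy. As in \cite{MS}, the degree must be large in terms of $\eps$, and we do not know whether weak nodes shift the threshold at a fixed degree. Theorem \ref{thm:lower} covers strong nodes that send at most two thirds of their edges to weak nodes. When almost all their edges go to weak nodes, exhaustive search may succeed below $\gamma^2=d$. Finally, the proof uses the independence of the weak graph from the edges at strong nodes, so it does not cover an adversary who sees those edges.

\appendix

\section{Analysis of the regularized program}\label{app:cavity}

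\subsection{Proof of Lemma \ref{lem:apriori}}

For $X\succeq0$ put $e=(n^{-1}\sum_j(X_{jj}-1)^2)^{1/2}$. By \eqref{eq:groth}, $\langle H,X\rangle\le2\Lambda n(1+e)$. Also $\tr X^{1/2}\le\sqrt{n\tr X}\le n(1+e)$. Since $4\Lambda e\le e^2/(4\eta)+16\Lambda^2\eta$,
\[
\frac{F_H(X)}n\le4\Lambda(1+e)-\frac{e^2}{2\eta}\le5\Lambda-\frac{e^2}{4\eta}.
\]
On the other hand $F_H(I)\ge-2\Lambda n-\kappa/2\ge-3\Lambda n$. Thus $-3\Lambda n\le\Phi(H)\le5\Lambda n$, and $F_H(X)\ge\Phi(H)-1$ forces $e^2\le36\Lambda\eta\le1$. With \eqref{eq:groth} this proves (i). Part (ii) follows by evaluating each objective at the maximizer of the other.

For (iii), write $\Phi_\kappa$ and $X_\kappa$ for the value and the maximizer. Then $\Phi_{\kappa/2}-\Phi_\kappa\ge\kappa\|X_\kappa\|_F^2/(4n)$. Summing over $\kappa=2,4,\dots,2^N$ gives $\sum_\kappa\kappa\|X_\kappa\|_F^2\le32\Lambda n^2$. Now apply Markov's inequality. \qed

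\subsection{Proof of Theorem \ref{thm:cavity}}

Choose $\theta^2=\beta/4$, and $\eta$ with $6\Lambda\sqrt{\Lambda\eta}=\beta/4$. Then $\eta\le\beta/4$ and $\eta\le1/(36\Lambda)$. Let $H^{(i)}$ be $H$ without $i$. In this proof $X,G$ belong to $H^{(i)}$, and $X^\star,G^\star$ belong to $H$.

We have $\|H^{(i)}\|_*\le\|H\|_*$. By Lemma \ref{lem:apriori}(iii), at a cost of $32\Lambda N^{-1/2}$ in probability, we may condition on values of $H^{(i)}$ and $\kappa$ for which $\|H^{(i)}\|_*\le\Lambda$ and \eqref{eq:flat} holds. This does not change the law of $y$.

Call a random variable \emph{negligible} if it tends to zero in probability when first $d,n\to\infty$ and then $N\to\infty$. Call it \emph{bounded} if it is tight uniformly in $d,n,N$. All estimates are uniform in the conditioning, and the constants in $\lesssim$ depend only on $\Lambda$ and $\theta$. Write $y=\bar y+\xi$ with $\bar y=\E y$, and $s_j=\E\xi_j^2$. We use repeatedly
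\[
\E yy\T\preceq\frac{2\Lambda}nI,\qquad\|G_j\|^2=\frac{X_{jj}}{\theta^2},\qquad\sum_jX_{jj}^2\le4n .
\]

\emph{Step 1: quadratic forms.} Put $q=y\T Xy$ and $\chi=y\T Gy$. By Lemma \ref{lem:apriori}(i),
\[
\E\,\xi\T X\xi\le1+\frac\Lambda n\sum_j|X_{jj}-1|\le1+\frac\beta4,
\]
and
\[
\Var(\xi\T X\xi)\le\frac{2\Lambda^2}{n^2}\|X\|_F^2+\frac\Lambda{nd}\sum_jX_{jj}^2\lesssim N^{-1/2}+d^{-1}.
\]
Also $\bar y\T X\bar y\le\Lambda N^{-1/4}$. So $q$ is bounded, and is at most $1+\beta/4$ plus a negligible term. Next, $\E\chi\le2\Lambda\tr G/n\lesssim1$, so $\chi$ is bounded. Finally $(\kappa/n)\|Xy\|^2$ is negligible, since its mean is at most $2\Lambda\kappa\|X\|_F^2/n^2$.

\emph{Step 2: for $Y=X$ and for $Y=G$, the norm $\|Yy\circ Gy\|$ is negligible.} Put $c_l=Y_l\circ G_l$. Then $Yy\circ Gy=a+\sum_l(\xi_l^2-s_l)c_l$, where
\[
a_j=(Y\bar y)_j(Gy)_j+(Y\xi)_j(G\bar y)_j+\sum_{l\ne m}Y_{jl}G_{jm}\xi_l\xi_m+\sum_ls_lY_{jl}G_{jl}.
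\]
Each of the four terms has second moment at most $2\Lambda^2n^{-2}\|Y_j\|^2\|G_j\|^2$. Since $\|X_j\|^2\le\|X\|X_{jj}$, in both cases
\[
\E\|a\|^2\lesssim n^{-2}(\|X\|+1)\sum_jX_{jj}^2\lesssim N^{-1/4}+n^{-1}.
\]

For the remaining sum, note that $\sum_jY_{jj}^2\lesssim n$ in both cases. As $Y_{jl}^2\le Y_{jj}Y_{ll}$, we have $\|c_l\|^2\le Y_{ll}t_l$, where $t_l=\sum_jY_{jj}G_{jl}^2$. Moreover $\sum_lt_l=\theta^{-2}\sum_jY_{jj}X_{jj}\lesssim n$. H\"older's inequality gives
\[
\sum_l\|c_l\|^{4/3}\le\Bigl(\sum_lY_{ll}^2\Bigr)^{1/3}\Bigl(\sum_lt_l\Bigr)^{2/3}\lesssim n .
\]
We have $\E|\xi_l|^{8/3}\le\Lambda/(nd^{1/3})$. By symmetrization, the inequality $\|\cdot\|_2\le\|\cdot\|_{4/3}$ and Jensen's inequality,
\[
\E\Bigl\|\sum_l(\xi_l^2-s_l)c_l\Bigr\|\le2\,\E\Bigl(\sum_l\xi_l^4\|c_l\|^2\Bigr)^{1/2}
\le2\Bigl(\sum_l\E|\xi_l|^{8/3}\|c_l\|^{4/3}\Bigr)^{3/4}\lesssim d^{-1/4}.
\]

\emph{Step 3: an approximate maximizer for $H$.} Let $g$ be the unique positive solution of
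\begin{equation}\label{eq:g}
g^2(q+\theta^2)=1+\eta\,(H_{ii}+g^{-1}+\chi),
\end{equation}
and let $r$ be the common value of the two sides. If $g\ge1$ then $g^2\theta^2\le3+\chi$, so $g$ and $r$ are bounded. Also $g^2\ge(1-\eta)/(q+\theta^2)$. By Step 1, $g$ is therefore at least $1-\beta/2$ minus a negligible term.

Place coordinate $i$ last, and define
\[
w=\begin{pmatrix}Gy\\1\end{pmatrix},\qquad z=\begin{pmatrix}Xy\\0\end{pmatrix},\qquad
G'=\begin{pmatrix}G&0\\0&0\end{pmatrix}+g\,ww\T,\qquad X'=\theta^2G'^2 .
\]
Then $G'\succ0$, $G'_{ii}=g$, and $\theta^2\|w\|^2=q+\theta^2$. Direct multiplication gives
\[
G'^{-1}=\begin{pmatrix}G^{-1}&-y\\-y\T&g^{-1}+\chi\end{pmatrix},\qquad
X'=\begin{pmatrix}X&0\\0&0\end{pmatrix}+Z,
\]
where $Z=g(zw\T+wz\T)+r\,ww\T$. In particular $X'_{ii}=r$, and
\[
Z_{jj}=2g(Xy)_j(Gy)_j+r(Gy)_j^2\qquad(j\ne i).
\]
The gradient of $F_H$ at $X'$ is $H+G'^{-1}-\eta^{-1}\diag(X'_{jj}-1)-\kappa X'/n$. The off-diagonal blocks of $H+G'^{-1}$ vanish. Using \eqref{eq:stat} for $H^{(i)}$, and \eqref{eq:g}, we get
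\begin{equation}\label{eq:grad}
\nabla F_H(X')=-\frac\kappa nZ-\frac1\eta\diag\bigl(Z_{jj}1_{j\ne i}\bigr).
\end{equation}
We have $\|Z\|_F\le2g\|Xy\|\|w\|+r\|w\|^2$ and $\kappa/n\to0$. So Steps 1 and 2 show that
\[
\mathcal R=\frac\kappa n\|Z\|_F^2+\frac1\eta\sum_{j\ne i}Z_{jj}^2
\]
is negligible.

\emph{Step 4: comparison with the true maximizer.} Put $\Psi=X^\star-X'$ and $\Omega=G^\star-G'$. Since $\nabla F_H(X^\star)=0$,
\[
\langle\nabla F_H(X'),\Psi\rangle=\theta^2\bigl\langle G'^{-1}-(G^\star)^{-1},\,(G^\star)^2-G'^2\bigr\rangle+\frac1\eta\sum_j\Psi_{jj}^2+\frac\kappa n\|\Psi\|_F^2 .
\]
By \eqref{eq:grad} and $|st|\le s^2+t^2/4$, the left side is at most the sum of the last two terms plus $\mathcal R/4$. Expanding the traces shows that the inner product on the right equals
\[
\tr(\Omega G'^{-1}\Omega)+\tr(\Omega(G^\star)^{-1}\Omega).
\]
Both terms are nonnegative. Hence, by Cauchy--Schwarz,
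\[
(G^\star_{ii}-g)^2=\Omega_{ii}^2\le G'_{ii}\,(\Omega G'^{-1}\Omega)_{ii}\le\frac{g\,\mathcal R}{4\theta^2}.
\]
This is negligible. So $G^\star_{ii}$ is at least $1-\beta/2$ minus a negligible term, and the theorem follows on taking $N_0$ large. \qed

\section{Analysis of the screening step}\label{app:screen}

In this appendix and the next, the hypotheses of Theorem \ref{thm:main} hold. In particular $K\le1/\eps$. The symbols $o$, $o_P$ and $O_P$ refer to $\min(d,n/d)\to\infty$ with all constants fixed, and are uniform in $P$.

\begin{lem}\label{lem:noise}
Let $E$ be symmetric of order at most $n$, with zero diagonal and independent centered entries above it. Suppose the variances in each row sum to at most $v$. Then $\E\|E\|_{2\to1}\le6\sqrt{nv}$ and $\E\|E\|_*\le12\sqrt v$.

Suppose in addition that $E_{ij}=0$ unless $i$ or $j$ lies in a set $I$, and that the variances in each row of $I$ sum to at most $v'$. Then $\E\|E\|_*\le12(vv')^{1/4}$.
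\end{lem}

\begin{proof}
Let $Y$ have independent centered entries, with variances summing to at most $v_r$ in each row and $v_c$ in each column. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction \cite{LT} give
\[
\E\|Y\|_{2\to1}\le\sup_{\|u\|\le1}\sum_i\E|\langle Y_i,u\rangle|+2\,\E\Bigl\|\sum_i\epsilon_iY_i\Bigr\|\le3\sqrt{nv_c}.
\]
By duality, $\E\|Y\|_{\infty\to2}\le3\sqrt{nv_r}$. The Riesz--Thorin theorem, with a factor $2$ for real scalars, gives
\[
\sqrt n\,\|Y\|_*=\|Y\|_{4\to4/3}\le2\bigl(\|Y\|_{2\to1}\|Y\|_{\infty\to2}\bigr)^{1/2}.
\]
So $\E\|Y\|_*\le6(v_rv_c)^{1/4}$. Apply these bounds to the upper triangular part of $E$ and its transpose, with the nodes of $I$ ordered first.
\end{proof}

We also use the Grothendieck--Pietsch factorization in the following form \cite[Theorem 3.2]{LLV}. From a matrix $E$ with at most $n$ rows one can delete at most $\delta n$ rows so that the rest has spectral norm at most $2\|E\|_{2\to1}/\sqrt{\delta n}$.

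Call $j$ a \emph{hub} if $d_j>4d$. Let $\bar P,\bar A_1,\bar A_2$ be $P,A_1,A_2$ with the rows and columns of hubs set to zero. No strong node is a hub, so $\bar P$ has the same strong clusters and the same $B_s$. Its row sums are at most $4d$. Each of its columns is constant on each $C_a$, so
\begin{equation}\label{eq:entry}
\bar P_{ij}\le\frac{4d}{\eps n}\qquad(i\in S).
\end{equation}

\begin{lem}\label{lem:screen}
Given $\rho,\delta,\beta\in(0,1)$, there are $k$ and $\Lambda_1\ge1$, depending only on these and $\eps$, with the following property. With probability at least $1-\beta-o(1)$, the final set $U$ and the matrix $\Delta=\bar P_U/\sqrt d-\hat M$ satisfy
\begin{equation}\label{eq:screen}
|S\setminus U|\le\delta n,\qquad\|\Delta\|_*\le\Lambda_1,\qquad\sum_{i\in S\cap U}\|\Delta_i\|\le\Lambda_1\sqrt n .
\end{equation}
Moreover $\|(A_2-\bar A_2)_U\|_*=o_P(\sqrt d)$.
\end{lem}

\begin{proof}
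Let $U_0$ be the initial set in Step 2, and let $\deg$ denote degree in $A$. By Chernoff's bound, $|S\setminus U_0|=o_P(n)$, and a hub $j$ lies in $U_0$ with probability at most $e^{-\rho d_j/24}$. For a hub, $\E\deg(j)^4=O(d_j^4)$. By Cauchy--Schwarz it follows that
\[
\sum_{\text{hubs }j\in U_0}\deg(j)^2=o_P(n),\qquad\sum_{j\in U_0}\deg(j)^2=O_P(nd^2).
\]
Let $Y$ be $A_{U_0}$ with all rows except those of hubs set to zero. Let $r$ and $r'$ be its vectors of row and column sums. Cauchy--Schwarz gives
\[
\|Y\|_*\le n^{-1/2}(\|r\|\|r'\|)^{1/2}=o_P(\sqrt d),\qquad\|Y\T\|_{2\to1}\le\|r\|=o_P(\sqrt n).
\]
On $U_0$, both $A_1-\bar A_1$ and $A_2-\bar A_2$ lie entrywise between $0$ and $Y+Y\T$. On strong rows they are at most $Y\T$. This proves the last claim.

Let $E=(M-\bar P/\sqrt d)_{U_0}$, and let $E^s$ consist of its strong rows. Combine the bounds just obtained with Lemma \ref{lem:noise} for $\bar A_1-\E\bar A_1$. The diagonal of $\bar P/\sqrt d$ has spectral norm $o(1)$. So there is $\Lambda_0$, depending only on $\rho$ and $\beta$, such that with probability at least $1-\beta/2-o(1)$,
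\[
\|E\|_*\le\Lambda_0,\qquad\|E^s\|_{2\to1}\le\Lambda_0\sqrt n .
\]
Fix such an $A_1$. By the factorization, there is $S'\subset S\cap U_0$, omitting at most $\delta n/4$ nodes of $S\cap U_0$, whose rows in $E$ form a matrix of spectral norm at most $4\Lambda_0/\sqrt\delta$.

In any round, $V=M_UV\Theta^{-1}$, where $\Theta$ is diagonal and $\|\Theta^{-1}\|\le1/k$. The strong rows of $\bar P$ have rank at most $K$. So the rows of $V$ in $S'\cap U$ form the sum of a matrix of rank at most $K$ and a matrix of norm at most $4\Lambda_0/(k\sqrt\delta)$. The singular values of this sum are at most one. Hence the round deletes a node of $S'$ with probability at most
\[
\frac Kk+\frac{16\Lambda_0^2}{k^2\delta}.
\]
Choose $k$ so that this is at most $\beta\delta/4$. There are at most $n$ rounds. By Markov's inequality, with probability at least $1-\beta/2$ at most $\delta n/2$ nodes of $S'$ are deleted. This gives the first bound in \eqref{eq:screen}.

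At the end, $\hat M$ has rank less than $k$ and $\|M_U-\hat M\|\le k$. Since $\Delta=(M_U-\hat M)-E_U$, we get $\|\Delta\|_*\le k+\Lambda_0$. The matrix $\Delta^s$ of its strong rows has rank at most $k+K$, and $\|\Delta^s\|_{2\to1}\le(k+\Lambda_0)\sqrt n$. For an orthonormal basis $(v_l)$ of its row space,
\[
\sum_{i\in S\cap U}\|\Delta_i\|\le\sum_l\|\Delta^sv_l\|_1\le(k+1/\eps)(k+\Lambda_0)\sqrt n .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\beta=\eps/10$, $\rho=\eps/20$ and $\delta=\eps^2/20$, and take $k,\Lambda_1$ from Lemma \ref{lem:screen}. The other constants are chosen in the order
\[
\Lambda,\qquad(\theta,\eta),\qquad N,\qquad\zeta\le1,\qquad R .
\]
Constants in $\lesssim$ and $\gtrsim$ depend only on $\eps,k,\Lambda_1$, and never on these later choices.

Let $\mathcal F$ be generated by $A_1$ and the random choices in Step 2. The event $\mathcal E$ in \eqref{eq:screen}, the matrix $\hat M$ and the cells are $\mathcal F$-measurable. We have
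\[
H=(A_2-(1-\rho)\bar P)_U/\sqrt d+(1-\rho)\Delta .
\]
By Lemmas \ref{lem:noise} and \ref{lem:screen},
\begin{equation}\label{eq:normH}
\PP\bigl(\mathcal E\text{ and }\|H\|_*\le\Lambda_2\bigr)\ge1-2\beta-o(1),\qquad\Lambda_2=\Lambda_1+25/\beta .
\end{equation}
We will take $\Lambda\ge\Lambda_2$.

Put $Y=X_++X_-+X_{\rm cell}$ and $u_{ab}=\one_{C_a}/n_a-\one_{C_b}/n_b$. We show that there is $c_0>0$ such that, with probability at least $1-7\beta-o(1)$, the event in \eqref{eq:normH} occurs and
\begin{equation}\label{eq:goal}
\max_{a,b}\ u_{ab}\T Yu_{ab}\ge c_0^2 .
\end{equation}
We work on $\mathcal E$. Write $\tilde C_a=C_a\cap U$, $\tilde n_a=|\tilde C_a|$, $\tilde S=S\cap U$ and $s=|\tilde S|$. Then $\tilde n_a\ge(1-\eps/20)n_a$ and $s\ge\eps n$.

\subsection{Reduction to balanced cells}

Let $z_a$ be the common row of $\sqrt{n/d}\,\bar P_U$ on $\tilde C_a$. For $i\in\tilde C_a$ we have $\|\sqrt n\hat M_i-z_a\|=\sqrt n\|\Delta_i\|$. By \eqref{eq:screen}, this distance is at most $\Lambda_1/\zeta$ for all but $\zeta n$ nodes of $\tilde S$. The row space of $\hat M$ has dimension less than $k$. So there is $m\ge1$, depending only on $\eps,k,\Lambda_1,\zeta$, such that at most $m$ cells contain all but $\zeta n$ nodes of $\tilde S$.

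If $|u_{ab}\T\one_J|\ge\zeta/m$ for some cell $J$ and some $a,b$, then $u_{ab}\T X_{\rm cell}u_{ab}\ge(\zeta/m)^2$, and \eqref{eq:goal} holds. From now on assume that this does not happen. Applying the assumption to the cell outside $U$ and to the $m$ cells above gives, for all $a,b$,
\begin{equation}\label{eq:bal}
\Bigl|\frac{\tilde n_a}{n_a}-\frac{\tilde n_b}{n_b}\Bigr|\le\zeta,\qquad
\sum_J\Bigl|\frac{|J\cap\tilde C_a|}{\tilde n_a}-\frac{|J\cap\tilde C_b|}{\tilde n_b}\Bigr|\lesssim\zeta .
\end{equation}

At least three quarters of each $\tilde C_a$ satisfy $\sqrt n\|\Delta_i\|\le8\Lambda_1/\eps$. For small $\zeta$, the sum in \eqref{eq:bal} is less than one, so some cell contains such a node of $\tilde C_a$ and such a node of $\tilde C_b$. Hence $\|z_a-z_b\|\lesssim1$. Let $\sigma_i$ be the cluster of $i\in\tilde S$. For every unit contrast $x$ of the clusters $\tilde C_a$,
\begin{equation}\label{eq:soft}
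\frac{\|\bar P_Ux\|}{\sqrt d}=\frac1{\sqrt n}\Bigl\|\sum_{i\in\tilde S}x_i(z_{\sigma_i}-z_1)\Bigr\|\lesssim1 .
\end{equation}

\subsection{A null matrix}

Let the $K-1$ columns of $\Xi$ be an orthonormal basis of these contrasts. Its row at $i\in\tilde C_a$ is $f(a)\T/\sqrt s$ for a vector $f(a)$ with $\|f(a)\|\lesssim1$. With $w_a=\tilde n_a/s$,
\begin{equation}\label{eq:f}
\sum_aw_af(a)=0,\qquad\sum_aw_af(a)f(a)\T=I .
\end{equation}
For any labeling $\ell:\tilde S\to\{1,\dots,K\}$, let $\Xi_\ell$ have rows $f(\ell_i)\T/\sqrt s$ on $\tilde S$ and zero rows on $U\setminus\tilde S$. Thus $\Xi_\sigma=\Xi$. Define
\begin{gather*}
P^*=(1-\rho)\bar P_U,\qquad\Pi=I-\Xi\Xi\T,\qquad P^0=\Pi P^*\Pi,\\
\Gamma=\Xi\T P^*\Xi/\sqrt d,\qquad W=\Pi P^*\Xi/\sqrt d,\qquad
\Sigma_\ell=\Xi_\ell\Gamma\Xi_\ell\T+\Xi_\ell W\T+W\Xi_\ell\T .
\end{gather*}
Then $P^*-P^0=\sqrt d\,\Sigma_\sigma$.

On a vector that is constant on each cluster, $\Pi$ replaces the entries in $\tilde S$ by their average. So $P^0$ is $P^*$ with its strong rows and columns averaged. It has entries in $[0,1]$ and satisfies \eqref{eq:entry}. Its row sums are at most $d$ on $\tilde S$ and at most $4d$ elsewhere. For the same reason, the rows of $W$ in $\tilde S$ are all equal.

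By \eqref{eq:soft}, $\|\Gamma\|,\|W\|\lesssim1$. Hence there is a constant $\Lambda_3\lesssim1$ with $\|\Sigma_\ell\|\le\Lambda_3$ for all $\ell$, and the strong rows of $\Sigma_\sigma$ have norm $\lesssim n^{-1/2}$. If $X\succeq0$ and $\tr X\le2n$, then
\begin{equation}\label{eq:cs}
|\langle\Sigma_\ell,X\rangle|=\bigl|\langle X^{1/2}\Xi_\ell,\,X^{1/2}(\Xi_\ell\Gamma+2W)\rangle\bigr|\lesssim\bigl(n\tr\Xi_\ell\T X\Xi_\ell\bigr)^{1/2}.
\end{equation}

Using the maximizing $u$ of \eqref{eq:gamma} with the sizes $\tilde n_a$ gives
\[
\|\Gamma\|\ge(1-\eps/20)^2\sqrt{1+\eps}\ge1+\eps/4 .
\]
So $\Gamma$ has a unit eigenvector $\phi$ whose eigenvalue satisfies $|\lambda|\ge1+\eps/4$. We treat $\lambda>0$. For $\lambda<0$, the same argument applies to $-H$, $-H^0$, $-\Sigma_\ell$ and $X_-$, where $H^0$ is the null matrix that we now construct by three replacements.

\emph{First, remove the dependence between the samples.} This is done before conditioning on $\mathcal F$. On pairs that do not meet $S$, put $A^*=\bar A_2$. On a pair that meets $S$, with $p=\bar P_{ij}$, proceed independently as follows. If $(A_1)_{ij}=1$, let $A^*_{ij}$ be a fresh Bernoulli$((1-\rho)p)$ variable. Otherwise let it be $(\bar A_2)_{ij}$ times a fresh Bernoulli$(1-\rho p)$ variable. Then $A^*_{ij}$ is Bernoulli$((1-\rho)p)$, is independent of $\mathcal F$, and differs from $(\bar A_2)_{ij}$ with probability at most $p^2$. By \eqref{eq:entry}, Lemma \ref{lem:noise} applies with $v=4d$ and $v'=4d^2/(\eps n)=o(d)$. It gives $\|\bar A_2-A^*\|_*=o_P(\sqrt d)$.

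\emph{Second, remove the signal.} Given $\mathcal F$, the entries of $A^*_U$ above the diagonal are independent. On each pair that meets $\tilde S$, independently, couple $A^*_{ij}$ with a Bernoulli$(P^0_{ij})$ variable $A^0_{ij}$ so that they differ with probability $|P^*_{ij}-P^0_{ij}|$. Elsewhere put $A^0=A^*_U$. Along a strong row these probabilities sum to at most $\sqrt{nd}\,\|(\Sigma_\sigma)_i\|\lesssim\sqrt d$. Lemma \ref{lem:noise}, with $v=8d$ and $v'\lesssim\sqrt d$, gives
\[
\|A^*_U-A^0-\sqrt d\,\Sigma_\sigma\|_*=o_P(\sqrt d).
\]
The diagonal contributes at most $1$ to this norm.

\emph{Third, make the fit constant on cells.} Let $\mathcal A$ be the orthogonal projection that averages coordinates over each set $J\cap\tilde S$ and fixes the weak coordinates. Each row of $\hat M-\mathcal A\hat M$ has norm at most $\zeta/\sqrt n$. Hence $\|\hat M-\mathcal A\hat M\mathcal A\|\le2\zeta$.

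Now put $H^0=A^0/\sqrt d-(1-\rho)\mathcal A\hat M\mathcal A$. The three estimates and the last claim of Lemma \ref{lem:screen} give
\begin{equation}\label{eq:decomp}
\|H-H^0-\Sigma_\sigma\|_*\le2\zeta+o_P(1).
\end{equation}
Let $\mathcal N$ be the event $\|H^0\|_*\le\Lambda_2+\Lambda_3+3$. In the case we are considering, the event in \eqref{eq:normH} implies $\mathcal N$ up to probability $o(1)$.

Given $\mathcal F$, the law of $H^0$ is invariant under permutations of $\tilde S$ that preserve the cells. Since $\mathcal AP^0\mathcal A=P^0$, we also have
\[
H^0=\frac{A^0-P^0}{\sqrt d}+\Delta^0,\qquad\Delta^0=\mathcal A\bigl((1-\rho)\Delta-\Sigma_\sigma\bigr)\mathcal A .
\]
Here $\Delta^0$ is $\mathcal F$-measurable. By \eqref{eq:screen} and the triangle inequality,
\begin{equation}\label{eq:mean}
\sum_{i\in\tilde S}\|\Delta^0_i\|\lesssim\sqrt n .
\end{equation}

\subsection{A random signal raises the optimum}

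In this subsection and the next, probabilities are conditional on $\mathcal F$. We do not condition on $\mathcal N$. We bound the probability that $\mathcal N$ occurs and a stated estimate fails. Let $X,G$ be the matrices \eqref{eq:stat} for $H^0$.

Put $\beta'=\beta\eps/60$. By \eqref{eq:mean}, we can choose $\Lambda\ge\max(\Lambda_2+2\Lambda_3+3,\,4/\eps)$ so that $\|\Delta^0_i\|^2\le\Lambda/n$ for all but $\beta's$ nodes of $\tilde S$. Each node with this bound satisfies the hypotheses of Theorem \ref{thm:cavity} for $H^0$. Take $\theta,\eta,N_0$ from that theorem, applied with $\Lambda$ and $\beta'$, and let $N\ge N_0$. With $\bar g=s^{-1}\sum_{i\in\tilde S}G_{ii}$, we get
\[
\E\bigl[1_{\mathcal N}(1-\bar g)_+\bigr]\le3\beta' .
\]
Take $N$ large, and use Markov's inequality and Lemma \ref{lem:apriori}(iii). Except with probability $2\beta$, on $\mathcal N$ we have \eqref{eq:flat} and
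\[
\bar g\ge1-\eps/20 .
\]
Fix such $H^0$ and $\kappa$. Note also that $\bar g\lesssim1/\theta$.

Let the labels $\ell_i$ be independent with law $(w_a)$, and independent of everything else. Put $x=\Xi_\ell\phi$ and $v=Gx$. By \eqref{eq:f}, the nonzero rows of $\Xi_\ell$ are independent and centered, with covariance $I/s$ and norm $\lesssim n^{-1/2}$. This has four consequences.
\begin{enumerate}[(1)]
\item $\Xi_\ell\T G\Xi_\ell=\bar gI+o_P(1)$. Indeed the mean is $\bar gI$, and each entry has variance $\lesssim\|G\|_F^2/n^2\lesssim1/(\theta^2n)$.
\item $\langle\Sigma_\ell,X\rangle=o_P(n)$, by \eqref{eq:cs} and $\E\tr\Xi_\ell\T X\Xi_\ell\lesssim1$.
\item $\E\|W\T v\|^2\le\|GW\|_F^2/s\lesssim\|X\|/(\theta^2n)\le N^{-1/4}/\theta^2$. We fix $N$ so large that $\|W\T v\|\le\eps/48$ except with probability $\beta$.
\item $\E\|v\|_4^4\lesssim n^{-2}\sum_j\|G_j\|^4\lesssim1/(\theta^4n)$. So there is a constant $\Lambda_4$ such that $\|v\|^4\le n\|v\|_4^4\le\Lambda_4$ except with probability $\beta$.
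\end{enumerate}
We have $\lambda\bar g-1\ge\eps/6$ and $v\T G^{-1}v=x\T Gx$. So (1) and (3) give
\[
v\T(\Sigma_\ell-G^{-1})v=\bar g\,\bigl(\lambda\bar g-1+2\phi\T W\T v\bigr)+o_P(1)\ge\eps/10,
\]
except with an additional probability $o(1)$.

Evaluate $F_{H^0+\Sigma_\ell}$ at $X+tn\,vv\T$, with $t>0$. The term $\tr X^{1/2}$ does not decrease. Expanding the two quadratic terms and using \eqref{eq:stat},
\begin{align*}
\Phi(H^0+\Sigma_\ell)-\Phi(H^0)
&\ge\langle\Sigma_\ell,X\rangle+tn\,v\T(\Sigma_\ell-G^{-1})v-\frac{t^2n}2\Bigl(\frac{n\|v\|_4^4}\eta+\kappa\|v\|^4\Bigr)\\
&\ge n\Bigl(\frac{t\eps}{10}-\frac{t^2\Lambda_4}2\bigl(\eta^{-1}+2^N\bigr)-o_P(1)\Bigr).
\end{align*}
Take $t$ to be a small constant. We obtain $c_1>0$, not depending on $\zeta$, such that on $\mathcal N$, except with probability $4\beta+o(1)$,
\begin{equation}\label{eq:gain}
\Phi(H^0+\Sigma_\ell)\ge\Phi(H^0)+3c_1n .
\end{equation}

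\subsection{From random labels to the true labels}

Consider the labelings that have the same label counts as $\sigma$ in every cell. Choose $\ell'$ uniformly among those closest to $\ell$ in Hamming distance. This rule commutes with permutations that preserve the cells. So $\ell'$ is a uniform rearrangement of $\sigma$ within cells, independent of $H^0$ and $\kappa$.

Put $s_J=|J\cap\tilde S|$. The number of labels $\ell_i=a$ in $J$ is binomial with parameters $s_J,w_a$. So the expected Hamming distance between $\ell$ and $\ell'$ is at most
\[
\sum_J\sum_a\Bigl(\sqrt{s_J}+\bigl|w_as_J-|J\cap\tilde C_a|\bigr|\Bigr)\lesssim\sqrt{mn}+\zeta n .
\]
Here we used \eqref{eq:bal} and the definition of $m$. Thus, for large $n$ and except with probability $\beta$,
\[
\|\Sigma_\ell-\Sigma_{\ell'}\|\lesssim\|\Xi_\ell-\Xi_{\ell'}\|_F\lesssim\sqrt\zeta .
\]
For small $\zeta$, Lemma \ref{lem:apriori}(ii) then turns \eqref{eq:gain} into $\Phi(H^0+\Sigma_{\ell'})\ge\Phi(H^0)+2c_1n$.

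The rows of $W$ in $\tilde S$ are equal, so permuting a labeling conjugates $\Sigma_\ell$ by that permutation. Both $\Phi$ and $\|\cdot\|_*$ are invariant under such conjugation. By the invariance of the law of $H^0$, we may replace $\ell'$ by $\sigma$. So on $\mathcal N$, except with probability $5\beta+o(1)$,
\begin{equation}\label{eq:gain2}
\Phi(H^0+\Sigma_\sigma)\ge\Phi(H^0)+2c_1n .
\end{equation}

\subsection{Completion of the proof}

Suppose that the event in \eqref{eq:normH}, the event $\mathcal N$ and \eqref{eq:gain2} all hold. We have
\[
\langle H-H^0,X_+\rangle=F_H(X_+)-F_{H^0}(X_+)\ge\Phi(H)-1-\Phi(H^0).
\]
Use \eqref{eq:decomp} with Lemma \ref{lem:apriori}(i) on the left and Lemma \ref{lem:apriori}(ii) on the right. For small $\zeta$, and except with probability $o(1)$, this gives $\langle\Sigma_\sigma,X_+\rangle\ge c_1n$. By \eqref{eq:cs}, some column $x$ of $\Xi$ satisfies $\|X_+^{1/2}x\|\gtrsim c_1\sqrt n$.

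Put $\tilde u_a=\one_{\tilde C_a}/\tilde n_a-\one_{\tilde C_1}/\tilde n_1$. The contrast $x$ is a linear combination of the $\tilde u_a$, with coefficients whose absolute values sum to at most $\sqrt n$. So $\|X_+^{1/2}\tilde u_a\|\gtrsim c_1$ for some $a$. The restriction of $u_{a1}$ to $U$ is
\[
\frac{\tilde n_a}{n_a}\,\tilde u_a+\Bigl(\frac{\tilde n_a}{n_a}-\frac{\tilde n_1}{n_1}\Bigr)\frac{\one_{\tilde C_1}}{\tilde n_1}.
\]
By \eqref{eq:bal} and $\|X_+\|\le2n$, the image of the second term under $X_+^{1/2}$ has norm $\lesssim\zeta$. Fix $\zeta$ small enough for this and the earlier requirements. Then $\|X_+^{1/2}u_{a1}\|\gtrsim c_1$, which proves \eqref{eq:goal}.

It remains to analyze Step 5. Let $u=u_{ab}$ satisfy \eqref{eq:goal}. By Lemma \ref{lem:apriori}(i), $\tr Y\le5n$. So, except with probability $2\beta$,
\[
|u\T h|\ge\beta c_0,\qquad\|h\|^2\le5n/\beta .
\]
Let $\bar h$ be $h$ with its entries truncated to $[-R,R]$. Then $|u\T(h-\bar h)|\le\|h\|^2/(R\eps n)$, which is at most $\beta c_0/2$ for $R=10/(\eps\beta^2c_0)$. Given $h$, the variable $u\T\one_{\hat T}$ has mean $u\T\bar h/(2R)$ and variance at most $2/(\eps n)$. Hence
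\[
\PP\Bigl(\sep(\hat T)\ge\frac{\beta c_0}{8R}\Bigr)\ge1-9\beta-o(1).
\]
This is at least $1-\eps$ when $d_0$ is large. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Condition the prior on $\|x\|^2\le(1+\eps/2)\alpha n$. This changes probabilities by $o(1)$, and for large $n$ multiplies the prior by at most $2$. Let $Q$ be the Erd\H os--R\'enyi law with edge probability $d/n$. Let $\mathcal L_x$ be the likelihood ratio of the model with labels $x$ with respect to $Q$, and let $\mathcal L$ be its average over the prior. Put $\nu=(1+\eps/2)\alpha^2n$. For large $n/d$,
\[
\E_Q\mathcal L_x\mathcal L_{x'}=\prod_{i<j}\Bigl(1+\frac{\mu^2x_ix_jx'_ix'_j}{\alpha^2nd(1-d/n)}\Bigr)\le\exp\Bigl((1-\eps/3)\frac{\langle x,x'\rangle^2}{2\nu}\Bigr).
\]

For $\alpha\ge1/3$, comparing Taylor coefficients gives $1-\alpha+\alpha\cosh t\le e^{\alpha t^2/2}$. So, for fixed $x$ and for $x'$ drawn from the original prior, $\langle x,x'\rangle$ is sub-Gaussian with variance proxy $\nu$. It follows that
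\[
\E_{x'}\exp\Bigl((1-\eps/6)\frac{\langle x,x'\rangle^2}{2\nu}\Bigr)\le(\eps/6)^{-1/2}.
\]
Hence, for fixed $\delta>0$ and independent $x,x'$ from the conditioned prior,
\[
r_n:=\E_{x,x'}\bigl[1\{|\langle x,x'\rangle|>\delta n\}\,\E_Q\mathcal L_x\mathcal L_{x'}\bigr]
\]
is exponentially small in $n$.

Now let $x$ be the true labeling and let $x'$ be a draw from the posterior given $A$. The triple $(x,x',A)$ has density $\mathcal L_x\mathcal L_{x'}/\mathcal L$ with respect to the product of the two priors and $Q$. Also $\PP(\mathcal L<1/n)\le1/n$. Therefore
\[
\PP\bigl(|\langle x,x'\rangle|>\delta n\bigr)\le1/n+nr_n\to0 .
\]
Since $\delta$ is arbitrary, $\E\|\E[xx\T\mid A]\|_F^2=\E\langle x,x'\rangle^2=o(n^2)$. For any estimator,
\[
\E\langle x,\one_{\hat T}\rangle^2\le n\,\E\|\E[xx\T\mid A]\|_F=o(n^2).
\]
Both clusters have size $(\alpha/2+o_P(1))n$, so $\sep(\hat T)\to0$ in probability. \qed

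\end{document}
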